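# How Much Depth Does Precision Cost? A Nearly Exponential Law for Interior Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

How many low-bit residual steps are needed to reach a feasible target to a given accuracy? In the fixed-horizon model of Soltanalian (2026), depth $D$ gives error $O(D^{-1})$. A fixed binary teacher attains this rate, so matching a first-order comparator of depth $L$ can cost $D=\Theta(L)$. We show that this teacher is the only feasible target of its dictionary with such a price. For every finite-dimensional controllable dictionary $G_j(z)=Az+b_j$ with invertible $A$, every interior target is reached to error $\exp(-cD/\log^5D)$. Counting rules out errors below $e^{-CD}$ for almost every target, so the typical matching depth is $(\log L)^{1+o(1)}$. The dictionary, horizon, width and step rule are unchanged. The law extends to an open dense set of feasible targets for nonlinear dictionaries with an affine core, which include ReLU libraries on finite input sets. Outside the hypotheses an essentially first-order price can return, even for a teacher that is matched nearly exponentially on every finite set of inputs. The proof combines the reverse Minkowski theorem with Dobrowolski's bound on Mahler measure.

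## At a Glance: Interior Law and Central Claims

**Interior law.** For a nondegenerate affine dictionary and all large $D$, the best depth-$D$ error satisfies

$$
\boxed{\;e^{-CD}\;\le\;E_D(y)\;\le\;e^{-cD/\log^5 D}\;}
$$

The upper bound holds at every interior target $y$, and the lower bound at almost every target.

**Four central claims.**

1. **Nearly logarithmic matching depth.** Accuracy $1/L$ costs $O(\log L\,(\log\log L)^5)$ steps (Theorem 4, Corollary 6).
2. **The known converse is a boundary effect.** In the binary-teacher system, exactly one feasible target has a first-order price (Corollary 11).
3. **An affine core is enough.** All other atoms may be arbitrary Lipschitz fields (Theorem 8, Corollary 12).
4. **The hypotheses are needed.** Singular drift or a continuum of inputs can force error $D^{-1-o(1)}$ (Proposition 9, Theorem 10).

**Reading paths.** Sections 3 and 6 give the result and its applications. Appendices A and B contain the arithmetic argument and can be read independently of the neural setting.

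## 1. Introduction

A low-bit residual network with a fixed horizon takes $D$ steps of length $T/D$ and chooses one field from a finite dictionary at each step. Soltanalian (2026) identifies the infinite-depth limit of this model and proves convergence to it at rate $O(D^{-1})$. The converse in that paper uses the recursion

$$
x_{k+1}=\Bigl(1-\frac1D\Bigr)x_k+\frac{c_k}{D},\qquad c_k\in\{0,a\},\qquad x_0=0. \tag{1}
$$

Its feasible targets form the interval $[0,x^\star]$, where $x^\star=a(1-e^{-1})$. The best error at $x^\star$ is $a/(2eD)+O(D^{-2})$, which gives the exchange rate $D=\Theta(L)$ against a comparator with error $\Theta(1/L)$.

The target $x^\star$ lies at an edge, where few schedules end. There are $2^D$ schedules in all, which raises a second question:

> *Away from the edge, how much of the information in a schedule can be turned into accuracy?*

### 1.1 Why a fixed horizon makes this difficult

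The endpoints of (1) are scaled subset sums of $1,r,\dots,r^{D-1}$, with $r=1-1/D$. These weights all lie between $e^{-1}$ and $1$, so no step acts as a less significant digit than another. They are also highly structured. If they are replaced by their linear approximations $1-k/D$, every endpoint falls on a lattice of spacing $a/D^2$. The pigeonhole principle produces some exponentially close pairs of endpoints, but it does not exclude large gaps elsewhere.

We prove that all gaps in the interior are nearly exponentially small. The endpoints are therefore dense enough to turn a schedule of $D$ bits into $D^{1-o(1)}$ bits of accuracy.

### 1.2 From schedules to lattices

Balanced switching first brings the state within $O(1/D)$ of the target. A short part of the horizon is reserved for a fine correction, whose existence we prove by Fourier analysis. The high frequencies are controlled by the Gaussian mass of a lattice, and this mass is small unless the lattice has a dense sublattice.

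Shifting a schedule by one step is almost a symmetry. This forces a dense sublattice to arise from a single integer polynomial of very small Mahler measure. Such a polynomial has only zero and roots of unity as roots, and invertibility of the drift excludes that case.

**Scope.** The results concern representability at the terminal time. They give no efficient search procedure, and their constants depend on the dictionary, the dimension and the target.

**Road map.** Section 2 reviews earlier work. Section 3 proves the interior law from the fine-correction proposition, and Section 4 treats nonlinear dictionaries. Section 5 gives the converses and Section 6 the architectural examples. The appendices prove the fine-correction proposition.

## 2. Related Work and Novelty Boundary

### 2.1 Quantized networks and relaxed controls

First-order rounding of relaxed controls is classical in mixed-integer control (Sager, Bock and Diehl, 2012). The model used here, including matching depth and the examples revisited in Section 6, is due to Soltanalian (2026). Patel and Soltanalian (2026) obtain exact minimax laws in depth and library size, with order $D^{-1}$ for summable operation spectra. Those worst-case results are consistent with ours, which concern interior targets.

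Purpose-built ReLU networks can exchange precision for depth efficiently (Ou, Schenkel and Bölcskei, 2024). Here the dictionary is given, no channel may be added, and every layer is within $O(1/D)$ of the identity.

### 2.2 Noise shaping and signed sums

Higher-order sigma–delta schemes attain arbitrary polynomial accuracy for bandlimited signals (Daubechies and DeVore, 2003). The closest approximation result to ours is that of Güntürk (2005), who constructs infinite $\pm1$ power series with error $e^{-c/|1-z|}$ near $z=1$. At $z=1-1/D$, truncation is guaranteed to keep that accuracy only after order $D^2$ terms. In the number $n$ of terms, this is $e^{-c\sqrt n}$. The same square-root scale is optimal for the supremum on $[0,1]$ of a nonzero polynomial with coefficients in $\{-1,0,1\}$ (Borwein, Erdélyi and Kós, 1999). We pass this scale by choosing signs for one prescribed ratio.

Superpolynomial accuracy is known for signed harmonic sums and moment sequences (Bettin, Molteni and Sanna, 2020; Steinerberger, 2025). Exponential accuracy is known for subset sums of independent random weights (Lueker, 1998). Our weights are deterministic.

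### 2.3 Geometric progressions and lattices

The use of Dobrowolski's bound to control sums along a geometric progression goes back to Konyagin (1992). Modulo a prime $p$, his estimate gives equidistribution after $(\log p)^{2+o(1)}$ terms when the ratio has large order; see Breuillard and Varjú (2022, Theorem 5). That paper also exploits the shift structure of the Fourier transform, as we do in Appendix B. Varjú (2019) proves absolute continuity for infinite Bernoulli convolutions with suitable algebraic ratios near one.

We use the reverse Minkowski theorem of Regev and Stephens-Davidowitz (2024) and the canonical filtration of a lattice (Stuhler, 1976; Grayson, 1984). Lemmas 13 and 14 are standard facts, proved here for completeness. The second is the simplest linear analogue of Vosper's theorem (compare Bachoc, Serra and Zémor, 2017).

**Summary of the boundary.** These tools are not new. To our knowledge, the nearly exponential covering theorem at fixed horizon, the sublattice bound behind it, and the consequences for matching depth are new.

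## 3. Interior Residual Reachability

### 3.1 States, schedules and targets

Let $G_1,\dots,G_J:[0,T]\times\mathbb R^q\to\mathbb R^q$ be globally Lipschitz, and fix $z_0\in\mathbb R^q$. With $h=T/D$, a *pure schedule* $\sigma\in[J]^D$ generates

$$
z_{k+1}=z_k+hG_{\sigma_k}(kh,z_k).
$$

A width-$w$ network run on $n$ inputs with one shared schedule is the case $q=nw$. A *relaxed control* is a measurable probability vector $p(t)$, and it generates $\dot z=\sum_jp_j(t)G_j(t,z)$.

Let $\mathscr R(t)$ be the closure of the set of relaxed endpoints at time $t$. Points of $\mathscr R_{\rm rel}=\mathscr R(T)$ are called *feasible*. Define

$$
E_D(y)=\min_\sigma|z_D-y|,\qquad D_{\rm match}(\varepsilon;y)=\min\{D:E_D(y)\le\varepsilon\}.
$$

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. Unnumbered constants $c,C>0$ may change from line to line.

We use the following known result (Soltanalian, 2026, Section 3.4; see also Sager, Bock and Diehl, 2012).

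**Lemma 1 (First-order synthesis).** *Consider a relaxed trajectory between two multiples of $h$ in $[0,T]$, starting in a fixed bounded set. Some pure schedule with step $h$ and the same starting state ends within $Ch$ of it. The constant depends only on the dictionary, $T$ and the bounded set.*

**Definition 2 (Nondegenerate affine dictionary).** A dictionary $G_j(z)=Az+b_j$ is *controllable* if the vectors $A^i(b_j-b_1)$, for $i\ge0$ and $j\in[J]$, span $\mathbb R^q$. It is *nondegenerate* if $A$ is also invertible.

For an affine dictionary, variation of constants shows that $\mathscr R(t)$ is compact and convex. Under controllability, a control with all weights positive ends in the interior. Otherwise a supporting vector $\xi\ne0$ at its endpoint would satisfy $\langle\xi,e^{sA}(b_j-b_1)\rangle=0$ for all $j$ and all $s\in[0,t]$. Differentiating at $s=0$ would then contradict controllability.

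### 3.2 Fine correction

A vector $u$ is *cyclic* for $A$ if its iterates $A^iu$ span the space. The next proposition is the main technical result.

**Proposition 3 (Signed orbit sums are nearly exponentially dense).** *Let $A$ be an invertible real $q\times q$ matrix with cyclic vector $u$. Fix $0<\theta\le1/(4\|A\|)$ and $Y\ge1$. There is $c>0$ such that the following holds for all sufficiently small $h$, with $M=I+hA$ and $N=\lfloor\theta/h\rfloor$. For every $|y|\le Y$ there are $\epsilon_0,\dots,\epsilon_{N-1}\in\{-\tfrac12,\tfrac12\}$ with*

$$
\Bigl|\sum_{i<N}\epsilon_iM^iu-y\Bigr|\le\exp\Bigl(-\frac{cN}{\log^5N}\Bigr).
$$

No Diophantine condition is imposed on $A$, $u$ or $h$. The proof occupies Appendices A and B.

### 3.3 The interior law

**Theorem 4 (Nearly exponential pure synthesis).** *Let the dictionary be nondegenerate affine, and let $\mathcal C$ be a compact subset of the interior of $\mathscr R_{\rm rel}$. There are $c>0$ and $D_0$ such that*

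$$
\sup_{y\in\mathcal C}E_D(y)\le\exp\Bigl(-\frac{cD}{\log^5D}\Bigr)\qquad(D\ge D_0). \tag{2}
$$

*The same bound holds for $D=\lfloor T/h\rfloor$ steps of any sufficiently small length $h$.*

**Proof.** We prove the second statement, which contains the first. Put $M=I+hA$, $u_j=b_j-b_1$ and $V_j=\operatorname{span}\{A^iu_j:i\ge0\}$. Controllability says that $V_2+\dots+V_J=\mathbb R^q$. Choose $\delta>0$ so that the ball of radius $3\delta$ about each point of $\mathcal C$ lies in $\mathscr R(T)$.

*Step 1: reserve correction blocks.* Let $\theta\le\min\{1/(4\|A\|),T/(2J)\}$ be a small constant, and take $h\le\theta$. Set $N=\lfloor\theta/h\rfloor$ and $D'=D-(J-1)N$.

After the first $D'$ steps, run blocks $j=2,\dots,J$ of length $N$, using only atoms $1$ and $j$ in block $j$. The possible endpoints are

$$
z_D=M^{(J-1)N}z_{D'}+w+h\sum_{j=2}^JM^{(J-j)N}\sum_{i<N}\epsilon_{j,i}M^iu_j. \tag{3}
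$$

Here the signs $\epsilon_{j,i}=\pm\frac12$ are free. The vector $w$ is the contribution of the mean biases $(b_1+b_j)/2$, and $|w|\le C\theta$.

*Step 2: coarse approach.* For $y\in\mathcal C$, put $y'=M^{-(J-1)N}(y-w)$. Both $|y'-y|$ and the Hausdorff distance between $\mathscr R(D'h)$ and $\mathscr R(T)$ are at most $C\theta$, with $C$ independent of $\theta$, $h$ and $y$. Fix $\theta$ so that $C\theta\le\delta$.

Comparing support functions shows that the closed convex set $\mathscr R(D'h)$ contains the ball of radius $2\delta$ about $y$. In particular it contains $y'$. Lemma 1 gives a prefix with $|z_{D'}-y'|\le Ch$, so

$$
y-M^{(J-1)N}z_{D'}-w=hv,\qquad |v|\le C.
$$

*Step 3: fine correction.* Write $v=\sum_jv_j$ with $v_j\in V_j$ and $|v_j|\le C$. On each nonzero $V_j$, the restriction of $A$ is invertible and has cyclic vector $u_j$. Apply Proposition 3 in $V_j$ to the bounded target $M^{-(J-j)N}v_j$, and insert the resulting signs in (3). Since $N\ge cD$, this proves (2). ∎

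### 3.4 A counting converse and the matching depth

**Proposition 5 (Exponential accuracy is the limit).** *For any dictionary and almost every $y\in\mathbb R^q$, one has $E_D(y)\ge(D^2J^D)^{-1/q}$ for all large $D$.*

**Proof.** There are at most $J^D$ endpoints, so the targets violating the bound at depth $D$ have measure $O(D^{-2})$. Apply the Borel–Cantelli lemma. ∎

**Corollary 6 (Nearly logarithmic matching depth).** *For a nondegenerate affine dictionary, every interior target satisfies, for small $\varepsilon$,*

$$
D_{\rm match}(\varepsilon;y)\le C\log\frac1\varepsilon\,\Bigl(\log\log\frac1\varepsilon\Bigr)^5 .
$$

*Almost every interior target also satisfies $D_{\rm match}(\varepsilon;y)\ge c\log(1/\varepsilon)$. Against a comparator with error $\Theta(1/L)$, the matching depth is therefore $(\log L)^{1+o(1)}$ for almost every feasible target.*

**Proof.** The upper bound follows from (2). Outside the countable set of exact endpoints, $D_{\rm match}\to\infty$ as $\varepsilon\to0$, so Proposition 5 gives the lower bound. The boundary of a convex set has measure zero. ∎

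**Execution consequence.** An arithmetic error of at most $\rho$ per step changes the endpoint by $O(D\rho)$. At the depth in Corollary 6, ordinary state write-back therefore needs only $\log_2(1/\varepsilon)+O(\log\log(1/\varepsilon))$ fractional bits. At depth $\Theta(1/\varepsilon)$, the same estimate asks for $2\log_2(1/\varepsilon)+O(1)$.

## 4. Nonlinear Dictionaries with an Affine Core

The correction uses an arbitrarily short part of the horizon. Later layers only need to carry it to the output, so they may be nonlinear.

**Definition 7 (Affine core and regular target).** A dictionary has an *affine core* if some of its atoms agree with a nondegenerate affine dictionary on $[0,t_0]\times U$, for some $t_0>0$ and some neighborhood $U$ of $z_0$.

A target $y$ is *regular* if each $y'$ in some closed ball about $y$ is reached by a relaxed control that depends continuously on $y'$ in $L^1$.

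**Theorem 8 (Interior law for nonlinear dictionaries).** *Suppose a Lipschitz dictionary has an affine core. Then there is an open set $\mathcal O\subset\mathscr R_{\rm rel}$ that is dense in $\mathscr R_{\rm rel}$ and contains every regular target, such that each $y\in\mathcal O$ satisfies*

$$
E_D(y)\le\exp(-c_yD/\log^5D)
$$

*for some $c_y>0$ and all large $D$.*

**Proof.** Shrink $t_0<T$ so that all relaxed and pure trajectories of the core stay in $U$ until time $t_0$. For $0<t\le t_0$, let $\mathcal O_t$ be the interior of the core's relaxed endpoint set at time $t$. It contains the endpoint of the uniform control on the core.

For any relaxed control $p$, the flow $\Psi_{t,p}$ from time $t$ to time $T$ is a homeomorphism of $\mathbb R^q$. Thus

$$
\mathcal O=\bigcup_{t,p}\Psi_{t,p}(\mathcal O_t)
$$

is an open subset of $\mathscr R_{\rm rel}$.

Replacing a control on $[0,t]$ by the uniform core control moves its endpoint by at most $Ct$ and places that endpoint in $\mathcal O$. This proves density.

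If $y$ is regular, make this replacement in the control for each $y'$, and call the new endpoint $f(y')$. The map $f$ is continuous and $|f(y')-y'|\le Ct$. For small $t$, the map $y'\mapsto y+y'-f(y')$ sends the ball into itself. Brouwer's theorem gives a point with $f(y')=y$, so $y\in\mathcal O$.

Now let $y=\Psi_{t,p}(x)$ with $x\in\mathcal O_t$, and put $D_1=\lfloor t/h\rfloor$. The relaxed trajectory started from $x$ at time $D_1h$ ends within $Ch$ of $y$. By Lemma 1, some schedule for steps $D_1,\dots,D-1$ defines a map $\Theta$ with $|\Theta(x)-y|\le Ch$.

Let $L_z$ be a Lipschitz constant of the atoms. When $hL_z\le\frac12$, each step is a bijection with Lipschitz constant at most $1+hL_z$, and its inverse has Lipschitz constant at most $(1-hL_z)^{-1}$. Hence $\Theta$ is bi-Lipschitz, uniformly in $D$.

It follows that $\Theta^{-1}(y)$ is within $Ch$ of $x$, so for large $D$ it lies in a fixed compact ball in $\mathcal O_t$. Theorem 4, applied to the core with horizon $t$, supplies a prefix ending within $\exp(-cD_1/\log^5D_1)$ of this point. Applying $\Theta$ completes the proof. ∎

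**Library consequence.** An affine core is checked at the initial state, without reference to the target. Adding atoms to the dictionary cannot destroy it.

## 5. Necessity of the Hypotheses

Theorem 4 assumes an interior target, controllability, invertible drift and finite dimension. The examples of Soltanalian (2026) show that the first two assumptions cannot be dropped, as Section 6 explains. We now treat the other two.

### 5.1 A zero eigenvalue exposes an integer count

**Proposition 9 (Singular drift).** *Let $G_j(z)=Az+b_j$ have rational entries, with $A$ singular. For every feasible $y$ outside finitely many hyperplanes, there is $c_y>0$ such that*

$$
\max\{DE_D(y),\,(D+1)E_{D+1}(y)\}\ge c_y\qquad\text{for all }D.
$$

**Proof.** Choose $\lambda\ne0$ with $\lambda^\top A=0$ and $\lambda^\top b_j\in\mathbb Z$ for all $j$. Then $\lambda^\top(z_D-z_0)\in h\mathbb Z$. With $\alpha=\lambda^\top(y-z_0)/T$, this gives $DE_D(y)\ge T\operatorname{dist}(D\alpha,\mathbb Z)/|\lambda|$. Moreover,

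$$
\operatorname{dist}(D\alpha,\mathbb Z)+\operatorname{dist}((D+1)\alpha,\mathbb Z)\ge\operatorname{dist}(\alpha,\mathbb Z). \tag{4}
$$

Only finitely many of the hyperplanes $\alpha\in\mathbb Z$ meet $\mathscr R_{\rm rel}$. ∎

For controllable affine dictionaries with rational entries, the interior law therefore holds if and only if $\det A\ne0$.

### 5.2 Finite input sets and full maps have different prices

Let an input $\omega\in[1,2]$ set the decay rate. Take $T=1$, $z_0=0$ and

$$
G_c(z)(\omega)=c-\omega z(\omega),\qquad c\in\{0,1\}.
$$

For $0<\alpha<1$, constant weight $\alpha$ on $G_1$ produces the teacher $F_\alpha(\omega)=\alpha\int_0^1e^{-\omega s}\,ds$.

**Theorem 10 (Separation between finite input sets and the full map).** *On every finite set of inputs, $F_\alpha$ is matched to error $\exp(-cD/\log^5D)$ for large $D$. In the supremum norm on $[1,2]$,*

$$
\max\{E_D(F_\alpha),E_{D+1}(F_\alpha)\}\ge D^{-1-o(1)}.
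$$

**Proof.** On distinct inputs $\omega_1,\dots,\omega_q$, the drift is $-\operatorname{diag}(\omega_i)$ and the bias difference is the all-ones vector. The dictionary is nondegenerate by the Vandermonde determinant. Both control weights are positive, so the target is interior and Theorem 4 applies.

For the full map, fix a schedule and index its bits $c_k$ backward in time. Its error is the entire function

$$
g(\omega)=\frac1D\sum_{k<D}c_k\Bigl(1-\frac\omega D\Bigr)^k-F_\alpha(\omega).
$$

Each $(-1)^ig^{(i)}(0)$ is a difference of two numbers in $[0,1]$. The degree-$n$ Taylor polynomial $g_n$ at zero therefore satisfies $|g-g_n|\le e^22^n/n!$ on $[1,2]$.

Let $T_n$ be the Chebyshev polynomial. Its extremal property gives $|g_n(0)|\le T_n(3)\sup_{[1,2]}|g_n|$, and $T_n(3)\le6^n$. Since $|g(0)|\ge\operatorname{dist}(D\alpha,\mathbb Z)/D$,

$$
E_D(F_\alpha)\ge\frac{\operatorname{dist}(D\alpha,\mathbb Z)}{6^nD}-\frac{e^22^n}{n!}.
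$$

Take $n=\lceil2\log D/\log\log D\rceil$, so that $6^n=D^{o(1)}$ and $n!=D^{2-o(1)}$. Inequality (4) finishes the proof. ∎

**Certification consequence.** No fixed finite witness set certifies even a polynomial lower bound for this teacher, although its full-map error is essentially first order at one of any two consecutive depths.

## 6. Architecture Specializations

### 6.1 The binary teacher

**Corollary 11 (Exactly one expensive target).** *In (1), every $y\in[0,x^\star)$ satisfies $E_D(y)\le\exp(-c_yD/\log^5D)$ for large $D$.*

**Proof.** Zero is reached exactly. For the other targets, apply Theorem 4 with $A=-1$. ∎

The same holds for the residual ReLU converse of Soltanalian (2026, Section 5.3), whose only moving coordinate obeys (1).

### 6.2 ReLU blocks on finite input sets

**Corollary 12 (Switching output biases suffices).** *Let $f:\mathbb R^w\to\mathbb R^w$ be a ReLU network that is affine near each of the inputs $x_1,\dots,x_n$. Suppose its Jacobians $A_1,\dots,A_n$ there are invertible and have pairwise disjoint spectra. Let a Lipschitz dictionary contain the blocks $f+\beta$ for a set of biases $\beta$ that affinely spans $\mathbb R^w$. Then Theorem 8 applies to the joint outputs on all $n$ inputs under one shared schedule.*

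**Proof.** Near $z_0=(x_1,\dots,x_n)$, these atoms have the common invertible drift $A=A_1\oplus\dots\oplus A_n$. Their bias differences are $(\beta-\beta',\dots,\beta-\beta')$.

If controllability failed, some complex left eigenvector of $A$ would annihilate all these differences. Since the spectra are disjoint, such an eigenvector is supported on a single block. There the vectors $\beta-\beta'$ span, which is a contradiction. ∎

### 6.3 Two-token attention

In the attention converse of Soltanalian (2026, Section 5.3), the two tokens carry values $x+v$ and $x-v$. On an invariant plane their dynamics are

$$
\dot x=c-x,\qquad \dot v=-\mu v,\qquad c\in\{-a,a\},\quad\mu=\tanh1,\quad v(0)\ne0.
$$

This dictionary is not controllable. The schedule cannot affect $v$, so the Euler error in $v$ gives every feasible target a first-order price.

Now apply the bias to the first token only. The dynamics become $\dot x=c/2-x$ and $\dot v=c/2-\mu v$. Since $\mu\notin\{0,1\}$, this dictionary is nondegenerate, and all its interior targets obey (2).

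## 7. Discussion and Limitations

**The remaining gap.** We do not prove a rate $e^{-cD}$. Two of the five logarithms come from the reverse Minkowski theorem, and three come from Dobrowolski's bound. We leave open whether they can be removed, even for (1).

**Representation and search.** Proposition 3 is an existence statement. Finding its signs is a structured subset-sum problem for which we give no polynomial-time algorithm.

**Dimension.** The theorems are asymptotic in depth for a fixed input set. Theorem 10 shows that their constants cannot in general be uniform over input sets.

## 8. Conclusion

The first-order law is a sharp worst-case guarantee. Within the dictionary used to prove its sharpness, however, every other feasible target is almost exponentially cheaper. The general statement is:

> **For a finite-dimensional controllable affine dictionary with invertible drift, $b$ bits of accuracy at a typical feasible target cost $b^{1+o(1)}$ residual steps.**

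## Appendix A. Sublattice Determinants for a Geometric Progression

### A.1 Conventions and cited results

A sublattice may have any rank. Its determinant is its covolume in its real span, with $\det\{0\}=1$. A sublattice $W\subset\Lambda$ is *saturated* if $\Lambda/W$ is torsion free. In that case the quotient, with the quotient norm, has determinant $\det\Lambda/\det W$.

For a polynomial $P$, the norms $|P|_1$ and $|P|_2$ are those of its coefficient vector. Its Mahler measure $\mathcal M(P)$ is the absolute value of the leading coefficient times $\prod_\zeta\max\{1,|\zeta|\}$, taken over the roots. It is multiplicative, and $\mathcal M(P)\le|P|_2$ by Landau's inequality.

We use two published theorems.

**Dobrowolski's bound** (Dobrowolski, 1979, in weakened form). There is an absolute constant $\kappa>0$ with the following property. If $m\ge3$ and $0\ne F\in\mathbb Z[x]$ satisfies $\deg F\le m$ and $\log\mathcal M(F)\le\kappa/\log^3m$, then $F$ is $\pm x^a$ times a product of cyclotomic polynomials.

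**Reverse Minkowski theorem** (Regev and Stephens-Davidowitz, 2024). There is an absolute constant $C_*\ge1$ with the following property. If every sublattice of a rank-$k$ Euclidean lattice $\mathcal L$ has determinant at least one, then $\sum_{v\in\mathcal L}e^{-\pi t^2|v|^2}\le3/2$ for all $t\ge C_*\log(2k)$.

### A.2 Two elementary lemmas

Call a sublattice $W\subset\Lambda$ *$\tau$-optimal* if it minimizes $\log\det W-\tau\operatorname{rk}W$ and has maximal rank among the minimizers. One exists because the determinants in each rank are lengths of nonzero vectors in an exterior power of $\Lambda$. Every minimizer is saturated.

**Lemma 13 (Transport of optimal sublattices).** *Let $\phi:\Lambda\to\Lambda'$ be a homomorphism of Euclidean lattices with operator norm at most $e^\eta$. If $W$ is $\tau$-optimal in $\Lambda$ and $W'$ is $(\tau+\eta)$-optimal in $\Lambda'$, then $\phi W\subset W'$.*

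**Proof.** Put $W_0=W\cap\phi^{-1}W'$ and $W''=\phi W+W'$. Then $\phi$ induces an isomorphism $W/W_0\to W''/W'$ of torsion-free groups, with norm at most $e^\eta$. If their common rank is $\rho$, optimality of $W$ gives

$$
\frac{\det W''}{\det W'}\le e^{\eta\rho}\frac{\det W}{\det W_0}\le e^{(\tau+\eta)\rho}.
$$

So $W''$ is also a minimizer in $\Lambda'$. Maximality of the rank forces $\rho=0$, and hence $W''=W'$. ∎

**Lemma 14 (Almost shift-invariant spaces).** *Let $U\subset\mathbb Q[x]$ be a subspace of finite dimension $\ell\ge1$. Then $\dim(U+xU)\ge\ell+1$. If equality holds, then $U=F\,\mathbb Q[x]_{<\ell}$ for some polynomial $F$.*

**Proof.** The inequality follows by considering an element of maximal degree. For the equality case we use induction, the case $\ell=1$ being trivial.

For $\ell\ge2$, the space $U'=\{P\in U:xP\in U\}$ has dimension $\dim(U\cap xU)=\ell-1$. The space $U'+xU'$ lies in $U$ and has dimension at least $\ell$, so it equals $U$. By induction $U'=F\,\mathbb Q[x]_{<\ell-1}$, and the claim follows. ∎

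### A.3 The lattice of corrections

Fix an invertible real $q\times q$ matrix $X_0$ with $\|X_0\|\le\frac12$ and cyclic vector $u$. For a matrix $X$ near $X_0$ and a large integer $m$, put $B=e^{X/m}$. For $k\le m$, identify $\mathbb R^k$ with $\mathbb R[x]_{<k}$ and define

$$
\Phi_kP=P(B)u,\qquad\text{so that}\qquad\Phi_k^\top\xi=(\langle\xi,B^lu\rangle)_{l<k}.
$$

The quadratic form $\int_0^{1/8}\langle\xi,e^{sX_0}u\rangle^2\,ds$ is positive definite because $u$ is cyclic. By continuity and convergence of Riemann sums, $X_0$ has a neighborhood $\mathcal N$ on which $\|X\|\le1$, $\|X^{-1}\|\le C$, and, for all large $m$,

$$
c_1\sqrt m\,|\xi|\le|\Phi_k^\top\xi|\le C_1\sqrt m\,|\xi|\qquad(m/8\le k\le m). \tag{5}
$$

Set

$$
R=\exp\Bigl(\frac{\kappa m}{8q\log^3m}\Bigr).
$$

Let $\Lambda_k$ be $\mathbb Z[x]_{<k}$ with squared norm $|P|_2^2+R^2|\Phi_kP|^2$. A short vector in $\Lambda_k$ is a small integer change of digits that moves the orbit sum by $O(1/R)$.

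**Proposition 15 (No dense dual sublattice).** *There is $\tau\ge1$, depending only on $X_0$ and $u$, such that the following holds for all large $m$, uniformly in $X\in\mathcal N$. For some $k\in[m/2,m]$, every sublattice $Z$ of the dual lattice $\Lambda_k^*$ satisfies*

$$
\det Z\ge e^{-(\tau+1)\operatorname{rk}Z}.
$$

**Proof.** We choose $\tau\ge1$ at the end. No other constant in the proof depends on it.

Write $\det_0$ for determinants taken in the coefficient norm $|\cdot|_2$. Every sublattice $W\subset\Lambda_k$ has $\det W\ge\det_0W\ge1$. For $k\in[m/2,m]$ and large $m$, (5) gives

$$
\log\det\Lambda_k=\tfrac12\log\det(I_q+R^2\Phi_k\Phi_k^\top)\le2q\log R=\frac{\kappa m}{4\log^3m}=:\Delta .
$$

*Step 1: an optimal sublattice has a single generator.* Let $W_k$ be $(\tau+k/m)$-optimal in $\Lambda_k$, and put $d_k=k-\operatorname{rk}W_k$. Comparison with $\Lambda_k$ yields

$$
\log\det W_k+\tau d_k\le\log\det\Lambda_k\le\Delta. \tag{6}
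$$

In particular, $d_k\le\Delta<m/4$.

Inclusion and multiplication by $x$ both map $\Lambda_k$ to $\Lambda_{k+1}$ with norm at most $e^{1/m}$, because $\|B\|\le e^{1/m}$. Lemma 13 gives

$$
W_k+xW_k\subset W_{k+1}.
$$

By Lemma 14, $d_{k+1}\le d_k$. Since $0\le d_k<m/4$, some $k\in[m/2,m-1]$ has $d_{k+1}=d_k$. Fix this $k$, and write $W=W_k$, $\Phi=\Phi_k$, $d=d_k$ and $\ell=k-d\ge m/4$.

The equality case of Lemma 14 applies to the rational span of $W$. Choose its generator $F$ to be a primitive integer polynomial. Saturation and Gauss's lemma give

$$
W=F\,\mathbb Z[x]_{<\ell},\qquad\deg F\le d.
$$

We will show that $d=0$. Suppose instead that $d\ge1$.

*Step 2: the generator is cyclotomic.* Put $H_j=\det_0(F\,\mathbb Z[x]_{<j})$ and $H=H_\ell$. Each Gram–Schmidt vector of the basis $F,xF,x^2F,\dots$ has the form $FQ$ with $Q$ real and monic. Its length is at least $\mathcal M(FQ)\ge\mathcal M(F)\ge1$. Hence $H_j$ is nondecreasing in $j$, and by (6)

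$$
\ell\log\mathcal M(F)\le\log H\le\Delta. \tag{7}
$$

Thus $\log\mathcal M(F)\le\kappa/\log^3m$. Dobrowolski's bound gives

$$
F=\pm x^a(x-1)^\nu F_1,
$$

where $F_1$ is a product of cyclotomic polynomials with $F_1(1)\ne0$, and $a+\nu+\deg F_1\le d$.

*Step 3: multiples of $F$ still control the state.* Put $s=\lfloor m/(8(\nu+1))\rfloor$. Since $\nu\le\Delta=o(m)$, we have $s\ge m/(16(\nu+1))$. Define

$$
\widetilde F=F\cdot(1+x+\dots+x^{s-1})^\nu=\pm x^a(x^s-1)^\nu F_1 .
$$

Then $|\widetilde F|_1\le2^d$. We bound the inverse of each factor at $B$.

- For the monomial, $\|B^{-a}\|\le e$.

- Since $\|sX/m\|\le\frac18$, the exponential series gives $B^s-I=(sX/m)(I+E)$ with $\|E\|\le\frac12$. Invertibility of $X$ yields $\|(B^s-I)^{-1}\|\le C(\nu+1)$.

- Let $\zeta$ be a root of $F_1$, of order $n\ge2$. Euler's function satisfies $cn/\log n\le\varphi(n)\le d\le\Delta$, so $n\le m$ for large $m$. Hence $|1-\zeta|\ge4/m\ge2\|B-I\|$, and so $\|(B-\zeta I)^{-1}\|\le2/|1-\zeta|$. Since $\prod_\zeta|1-\zeta|=|F_1(1)|\ge1$, we obtain $\|F_1(B)^{-1}\|\le2^d$.

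Together these give $\|\widetilde F(B)^{-1}\|\le C^d(\nu+1)^\nu$.

Let $\xi\in\mathbb R^q$. By (5) at length $\lceil m/8\rceil$, there is a real polynomial $Q$ of degree less than $m/8$ with

$$
Q(B)u=\widetilde F(B)^{-1}\xi,\qquad |Q|_2\le\frac{|\widetilde F(B)^{-1}\xi|}{c_1\sqrt m}.
$$

The polynomial $P=\widetilde FQ$ lies in the real span of $W$, because $\deg(P/F)<m/4\le\ell$. It satisfies

$$
\Phi P=\xi,\qquad |P|_2\le|\widetilde F|_1|Q|_2\le C^d(\nu+1)^\nu|\xi|/\sqrt m.
$$

Let $\Pi$ be the orthogonal projection onto that span in the coefficient norm. Then $|\xi|^2=\langle P,\Pi\Phi^\top\xi\rangle$. Cauchy–Schwarz and the upper bound in (5) give

$$
|\Pi\Phi^\top\xi|\ge\gamma\,|\Phi^\top\xi|,\qquad\gamma=C_2^{-d}(\nu+1)^{-\nu}\le1,
$$

for a constant $C_2\ge1$. Sylvester's determinant identity now yields

$$
(\det W)^2=H^2\det(I_q+R^2\Phi\Pi\Phi^\top)\ge H^2\gamma^{2q}(\det\Lambda_k)^2 .
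$$

Combining this with (6) cancels the large factor $\det\Lambda_k$:

$$
0\le\log H\le qd\log C_2+q\nu\log(\nu+1)-\tau d. \tag{8}
$$

*Step 4: the root at one has small multiplicity.* We claim that $\nu\log(\nu+1)\le C_3d$, and we may assume $\nu\ge1$.

By (8) and $\nu\le d$, we have $\log H\le Cd\log(2d)$. Put $j=1+\lceil\log H\rceil$, which is at most $\ell$ by (7). Minkowski's first theorem gives a nonzero $P\in F\,\mathbb Z[x]_{<j}$ with

$$
|P|_2\le\sqrt j\,H_j^{1/j}\le e\sqrt j.
$$

With $n=j+d\le Cd\log(2d)$, we have $\deg P<n$ and $|P|_1\le en$.

We now use the classical Chebyshev argument for zeros at one (compare Borwein, Erdélyi and Kós, 1999). Divide $P$ by a power of $x$ so that $P=\sum_ia_ix^i$ has $|a_0|\ge1$. Since $(x-1)^\nu$ divides $P$, we have $\sum_ia_if(i)=0$ for every polynomial $f$ of degree less than $\nu$. Take

$$
f(t)=T_{\nu-1}\bigl(1+2(1-t)/n\bigr).
$$

Then $|f(i)|\le1$ for $1\le i\le n$, so $f(0)\le|P|_1\le en$. On the other hand,

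$$
f(0)\ge\tfrac12(1+2/\sqrt n)^{\nu-1}\ge\tfrac12e^{(\nu-1)/\sqrt n}.
$$

Thus $\nu\le1+\sqrt n\log(2en)\le Cd^{2/3}$, which proves the claim.

*Step 5: conclusion.* Choose $\tau=1+q\log C_2+qC_3$. Then (8) gives $0\le-d$, a contradiction. Hence $d=0$, and $\Lambda_k$ is itself $(\tau+k/m)$-optimal.

Let $Z\subset\Lambda_k^*$ be saturated of rank $\rho$. It is the dual of $\Lambda_k/Z^\perp$, where $Z^\perp\subset\Lambda_k$ is its annihilator. Optimality of $\Lambda_k$ gives

$$
\det Z=\frac{\det Z^\perp}{\det\Lambda_k}\ge e^{-(\tau+1)\rho}.
$$

A nonsaturated sublattice has larger determinant than its saturation, so the bound holds for every $Z$. ∎

## Appendix B. Proof of the Fine-Correction Proposition

Put $X_0=\theta A$, and take $\tau$ from Proposition 15. Define

$$
t=C_*\log(2N),\qquad K=\lceil2e^{2\tau+2}t^2\rceil,\qquad m=\lfloor N/K\rfloor,\qquad B=M^K .
$$

For small $h$ we can write $M=e^{hA_h}$, with $A_h\to A$ as $h\to0$. Thus $\|M^{\pm i}\|\le2$ for $i\le N$. Also $B=e^{X/m}$ with $X=mKhA_h\to X_0$, so Proposition 15 applies.

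Let $k$, $R$ and $\Phi=\Phi_k$ be as in that proposition, and put $R_1=R/(2\sqrt K)$. Since $K=O(\log^2N)$,

$$
cN/\log^5N\le\log R_1=o(N). \tag{9}
$$

Finally, let $\delta=\min\{1/(6Y),1/(4|u|)\}$.

*Step 1: Gaussian mass of the dual lattice.* The lattice $\Lambda_k^*$ is $\mathbb Z^k$ with squared norm

$$
|n|_*^2=n^\top(I_k+R^2\Phi^\top\Phi)^{-1}n.
$$

By Proposition 15, the scaled lattice $e^{\tau+1}\Lambda_k^*$ satisfies the hypothesis of the reverse Minkowski theorem. In particular, its nonzero vectors $v$ have length at least one, so $e^{-2\pi t^2|v|^2}\le e^{-\pi t^2}e^{-\pi t^2|v|^2}$. Therefore

$$
\sum_{n\in\mathbb Z^k\setminus\{0\}}e^{-\pi K|n|_*^2}\le\tfrac12e^{-\pi t^2}\le e^{-\log^2N}. \tag{10}
$$

*Step 2: from the lattice to frequencies.* For $n\in\mathbb Z^k$ and $\xi\in\mathbb R^q$, put

$$
\psi_n(\xi)=|n-\Phi^\top\xi|^2+|\xi|^2/R^2,\qquad\psi(\xi)=\min_n\psi_n(\xi).
$$

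Completing the square gives $\psi_n(\xi)=|n|_*^2+\psi_0(\xi-\xi_n)$ for some $\xi_n$. Here we use the identity

$$
I_k-\Phi^\top(\Phi\Phi^\top+R^{-2}I_q)^{-1}\Phi=(I_k+R^2\Phi^\top\Phi)^{-1}.
$$

By (5), $K\psi_0(\xi)\ge cN|\xi|^2$. For large $N$, the integral of $e^{-\pi K\psi_0}$ is therefore at most $1$ over $\mathbb R^q$, and at most $e^{-cN}$ over $|\xi|\ge\delta/2$. Summing over $n$ and using (10),

$$
\int_{|\xi|\ge\delta/2}e^{-\pi K\psi(\xi)}\,d\xi\le e^{-cN}+\sum_{n\ne0}e^{-\pi K|n|_*^2}\le2e^{-\log^2N}. \tag{11}
$$

*Step 3: high frequencies.* Choose the signs independently and uniformly, and let $S=\sum_{i<N}\epsilon_iM^iu$. Its characteristic function is

$$
\chi(\xi)=\mathbb E\,e^{2\pi\mathrm i\langle\xi,S\rangle}=\prod_{i<N}\cos\bigl(\pi\langle\xi,M^iu\rangle\bigr).
$$

We use the inequality $|\cos\pi x|\le\exp(-\pi\operatorname{dist}(x,\mathbb Z)^2)$. Keep only the factors with indices $r+Kl$, where $0\le r<K$ and $0\le l<k$. These indices are distinct and less than $N$.

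Put $\xi^{(r)}=(M^r)^\top\xi$. Then $\langle\xi,M^{r+Kl}u\rangle=\langle\xi^{(r)},B^lu\rangle$ and $\sum_r|\xi^{(r)}|^2/R^2\le|\xi|^2/R_1^2$. The arithmetic–geometric mean inequality gives

$$
|\chi(\xi)|\,e^{-\pi|\xi|^2/R_1^2}\le\prod_{r<K}e^{-\pi\psi(\xi^{(r)})}\le\frac1K\sum_{r<K}e^{-\pi K\psi(\xi^{(r)})}.
$$

Change variables in each term, using $\|M^{-r}\|\le2$. By (11),

$$
\int_{|\xi|\ge\delta}|\chi(\xi)|\,e^{-\pi|\xi|^2/R_1^2}\,d\xi\le2^{q+1}e^{-\log^2N}. \tag{12}
$$

*Step 4: positivity at every target.* Let $|y|\le Y$. Fourier inversion for the Gaussian gives

$$
\mathbb E\bigl[R_1^qe^{-\pi R_1^2|S-y|^2}\bigr]=\int_{\mathbb R^q}\chi(\xi)\cos(2\pi\langle\xi,y\rangle)\,e^{-\pi|\xi|^2/R_1^2}\,d\xi .
$$

On $|\xi|\le\delta$, every factor of $\chi$ is nonnegative and $\cos(2\pi\langle\xi,y\rangle)\ge\frac12$. On $|\xi|\le1/N$, we have $\chi(\xi)\ge1-2\pi^2|u|^2/N$. The ball $|\xi|\le\delta$ thus contributes at least $cN^{-q}$.

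By (12), the expectation is at least $N^{-q-1}$ for large $N$, uniformly in $y$. Some choice of signs therefore satisfies

$$
\pi R_1^2|S-y|^2\le q\log R_1+(q+1)\log N\le N.
$$

For these signs, $|S-y|\le\sqrt N/R_1$. Together with (9), this proves Proposition 3. ∎
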